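# Testing Horn Samplers with Polylogarithmically Many Samples under Bounded Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn sampler can be conditioned only on sets closed under bitwise AND, so a tester cannot in general compare two of its outputs directly. The sample bound of the tester Flash of Banerjee et al. (2023) is cubic in the tilt of the target, which is typically exponential in the number $n$ of variables. Testers that only fix variables avoid the tilt, but need $\Omega(\sqrt n)$ samples even for the uniform target.

We show that if the nonzero conditional marginals of the target are at least $b$, then the total variation distance between a Horn sampler and the target can be estimated to within $\zeta$ from $b^{-1}\,\mathrm{poly}(\log n,1/\zeta)$ samples, in polynomial time. We assume a reference sampler for the target, and subquery consistency for a family of Horn restrictions with $O(n^2)$ clauses. For arbitrary targets, $1/b$ can be replaced by $n$. At small constant accuracy, the dependence on $\min\{n,1/b\}$ is optimal for Horn conditioning up to $\mathrm{polylog}(n)$ factors. Consistency is needed only up to an inverse-polylogarithmic relative error. With a constant relative error, some targets require $2^{\Omega(n)}$ Horn-conditioned samples.

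## 1 INTRODUCTION

Practical samplers for constrained spaces are often heuristic, and checking one from its output alone takes exponentially many samples. Chakraborty and Meel (2019) proposed running the sampler on restricted formulas instead. Their tester and its successors restrict a CNF formula to two solutions and compare how often each is returned.

Banerjee et al. (2023) asked how to test a sampler that accepts only Horn formulas. A Horn formula satisfied by $x$ and $y$ is also satisfied by $x\wedge y$, and this third solution may be much heavier than the other two. Their tester Flash uses $\widetilde O(\mathsf{tilt}^3)$ samples, where $\mathsf{tilt}$ is the largest ratio between the weights of two solutions. They identify this dependence as the main limitation of their method. Even for an empty formula with literal weights $7/16$ and $9/16$, the tilt is $(9/7)^n$.

Fixing variables preserves the Horn property and gives testers with polynomial sample complexity. That approach cannot beat $\sqrt n$ (Canonne et al., 2021). This leaves a question: *can Horn restrictions test a sampler with polylogarithmically many samples when the tilt is exponential?*

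We show that they can whenever the target's conditional marginals are bounded away from zero. Our results are as follows.

1. **Distance estimation (Theorem 3.3).** Suppose two Horn samplers are subquery consistent on our queries, and one has nonzero conditional marginals at least $b$. Our algorithm Relay estimates their total variation distance to within $\zeta$ from $\min\{n,1/b\}\cdot\mathrm{poly}(\log n,1/\zeta)$ samples. The other distribution is arbitrary, and no weights are evaluated. A relative inconsistency of order $\zeta/\log^5(n/\zeta)$ is allowed.
2. **A tester without tilt (Corollary 3.4).** The same bound, with $\zeta=(\eta-\varepsilon)/4$, holds for the $\varepsilon$-close versus $\eta$-far problem solved by Flash. It covers every $\eta>\varepsilon$ with $\varepsilon<1/3$, and only soundness needs consistency.
3. **Lower bounds for Horn conditioning (Section 4).** Distance estimation needs $\Omega(m/\log m)$ samples, where $m=\min\{n,1/b\}$. A constant relative inconsistency forces $2^{\Omega(n)}$ samples for some targets, and one of order $(\log n)^{-1/4}$ forces $e^{\sqrt n}$.

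**Organization of the Paper:** Section 2 gives definitions and related work. Section 3 presents Relay, and Section 4 states the lower bounds. The proofs are in Appendices A–C.

## 2 PRELIMINARIES

We identify assignments to a sampling set $S=[n]$, $n\ge2$, with subsets of $[n]$. A *Horn set* is a family closed under intersection. These are exactly the projections of solution sets of Horn formulas. We write $d_{TV}(P,Q)=1-\sum_z\min\{P(z),Q(z)\}$.

**Definition 2.1 (Horn oracle).** Fix a sampler $\mathcal G$, a Horn formula $\varphi$ and a weight function $wt$. A query is a Horn formula $\psi$ over $S$ and fresh variables. We identify it with its projection $H$ on $S$. The answer is one sample of $\mathcal G$ on $\varphi\wedge\psi$ with weights $wt$, projected on $S$. Answers are independent, and their law $O_\psi$ depends only on $\psi$.

**Definition 2.2 (Accuracy and consistency).** An oracle is *$\kappa$-accurate for $P$* if every query with $P(H)>0$ satisfies
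$$e^{-\kappa}P(z\mid H)\le O_\psi(z)\le e^{\kappa}P(z\mid H)\quad\text{for all }z.$$
Nothing is required when $P(H)=0$. A sampler is *$\kappa$-consistent* if its oracle is $\kappa$-accurate for its own output distribution on $\varphi$. The case $\kappa=0$ is *subquery consistency*.

Our upper bounds need this property only for the queries in Lemma 3.1. Flash assumes it for restrictions to at most three solutions, which does not imply our assumption.

The *ideal sampler* returns each projected solution with probability proportional to $wt$, and is $0$-consistent. Following Banerjee et al., $\mathcal G$ is *$\varepsilon$-close* if, on every Horn formula, its output probabilities are within a factor $1\pm\varepsilon$ of the ideal ones. It is *$\eta$-far* if its output distribution on $\varphi$ has $\ell_1$ distance at least $\eta$ from the ideal one.

**Definition 2.3 (Bounded marginals).** Draw $x\sim P$ and a uniform permutation $\pi$ of $[n]$. Let $C_t$ be the subcube of assignments agreeing with $x$ on $\pi(1),\dots,\pi(t)$. We call $P$ *$(b,\gamma)$-bounded* if, with probability at least $1-\gamma$, we have $P(C_{t+1})\ge bP(C_t)$ for all $t$.

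If all nonzero conditional marginals are at least $b$, which is the marginal boundedness of Chen, Liu and Vigoda (2021), then $P$ is $(b,0)$-bounded. Two examples follow.

- If $P$ has full support and flipping one bit changes a probability by a factor at most $\omega$, then $b=1/(1+\omega)$.
- Suppose $\varphi$ has only negative clauses, each variable occurs in at most $\Delta$ of them, and literal weights have odds in $[1/\omega,\omega]$. Then $b=(1+\omega)^{-\Delta-1}$. Indeed, a free variable is always $0$ with probability at least $1/(1+\omega)$, and a variable that can be $1$ becomes unconstrained once at most $\Delta$ others are $0$. This includes the bounded-degree hard-core model at every constant fugacity.

By a union bound over the $n$ steps, *every* distribution is $(\gamma/n,\gamma)$-bounded.

**Related works:** Conditional sampling is due to Chakraborty et al. (2016) and Canonne, Ron and Servedio (2015). With arbitrary conditioning sets, $O(\log n)$ queries estimate distance at constant accuracy (Adar, Fischer and Levi, 2025). For CNF samplers, Pote and Meel (2022) replaced the tilt dependence of Meel, Pote and Chakraborty (2020) by $\widetilde O(n)$. These algorithms use sets that are not Horn.

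Algorithms based on subcubes do apply to Horn samplers. Blanca et al. (2022) test identity to marginally bounded targets with $\widetilde O(n)$ queries. Distance can be estimated with $\widetilde O(n^2)$ queries (Bhattacharyya et al., 2024; Adar, 2025; Price et al., 2026). The $\Omega(\sqrt n)$ subcube lower bound holds already for the uniform target, where $b=1/2$. Theorem 3.3 therefore separates Horn conditioning from subcube conditioning superpolynomially.

We borrow several ideas. Estimating distance from likelihood ratios follows Canonne and Rubinfeld (2014). The symmetric identity in Lemma A.1 is of the kind used in Bennett's (1976) acceptance ratio method. Revealing random coordinates of a sample is the pinning technique of Montanari (2008), and Canonne et al. (2021) use such restrictions for testing.

## 3 A DISTANCE ESTIMATOR FOR HORN SAMPLERS

Let $P$ and $Q$ be the two distributions, and write $f(E)=Q(E)/P(E)$. The main task is to estimate $f(x)$ for $x\sim P$. Since $P(x)$ is usually exponentially small, walking down the chain $C_0\supseteq\dots\supseteq C_n=\{x\}$ takes too many steps. We skip most of them by using a second chain.

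Give $x$ exactly $n$ *tokens*, each a statement about an assignment $z$:

- To each coordinate $i\in x$, attach "$i\in z$".
- To the zeros of $x$, in increasing order, attach "$|z|\le l$" for $l=|x|,\dots,n-1$.

Let $D_t$ be the set of $z$ satisfying the tokens attached to $\pi(1),\dots,\pi(t)$. Then $D_0$ is the whole cube and $D_n=\{x\}$. Put $c_t=P(C_t)$ and $d_t=P(D_t)$. A *cell* of $D_u$ at depth $j$ is obtained by also fixing the first $\min\{j,n\}$ coordinates.

**Lemma 3.1.** *If $t\le u$ and $B$ is a cell of $D_u$, then $C_t$, $D_u$ and $C_t\cup B$ are projections of Horn formulas with $O(n^2)$ clauses, constructible in polynomial time.*

The set $D_u$ forgets where the zeros of $x$ are, so it tends to be much heavier than $C_u$. We can cut it into cells of about the mass of a subcube $C_t$ and compare a random cell with $C_t$. This measures $f(D_u)/f(C_t)$. Doing so for two subcubes relates their values of $f$, even if their masses differ exponentially.

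### 3.1 Description of the Subroutines

Let $\zeta\in(0,1/2]$ be the accuracy. Put $\gamma=\zeta/100$, $\lambda=\ln(n/\zeta)$ and $J=\lceil\log_2n\rceil$. Replacing $b$ by $\max\{b,\gamma/n\}$, we assume $b\ge\gamma/n$. Set
$$K=\Gamma_1\lambda/\zeta,\qquad \Lambda=\Gamma_2\lambda^2,\qquad R=\lceil2\Lambda\rceil,\qquad L=\lceil\Gamma_3\lambda^3\rceil,$$
$$p_0=\frac{b}{\Gamma_4K^9\lambda^4},\qquad \xi=\frac{\gamma}{30L(R+1)},\qquad \beta=(\zeta/n)^{\Gamma_5}.$$
Each $\Gamma_i$ is an absolute constant, chosen large in terms of the earlier ones. Note that $\xi=\Theta(\zeta/\lambda^5)$.

We use three standard routines. The guarantees of the last two follow from Chernoff bounds, and each fails with probability at most $\beta$.

**Search$(i,j,\mathrm{test})$:** Binary search returns $v\in[i,j]$ such that $v=i$ or $\mathrm{test}(v)$ passed, and $v=j$ or $\mathrm{test}(v+1)$ failed. The test need not be monotone.

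**Rare$(E,H,\theta)$:** For a constant $\theta$, draw $O(\log(1/\beta))$ samples from the $P$-oracle on $H$. Say yes if at most a $\theta$ fraction lie in $E$. When $P(H)>0$ and the oracle is $\frac12$-accurate, the answer is yes if $P(E\mid H)\le\theta/4$, and no if $P(E\mid H)\ge4\theta$.

**Freq:** Repeat an experiment $O(\log(1/\beta)/(p_0\xi^2))$ times. Return its success frequency, or $\bot$ if the frequency is below $p_0/2$. Let $p$ be the true success probability. If $p\ge p_0$, a number is returned. If a number is returned, then $p\ge p_0/4$ and the number is within a factor $e^{\pm\xi}$ of $p$.

The next two routines return $\bot$ if either of their calls to Freq does.

**Step$(t)$, for $t<n$:** Let $t^+=1+\mathrm{Search}(t,n-1,\ v\mapsto\text{not Rare}(C_v,C_t,1/8))$. Use Freq to estimate $Q(C_{t^+}\mid C_t)$ and $P(C_{t^+}\mid C_t)$. Return $t^+$ and their quotient, which estimates $f(C_{t^+})/f(C_t)$.

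**Link$(A,D)$:** Apply Freq to Trial$(A,D,P,Q)$ and to Trial$(A,D,Q,P)$. Return their quotient, which estimates $f(D)/f(A)$.

```
Algorithm 1: Trial(A, D, X, Y)
1  choose l uniformly from {0,...,J}
2  draw z from the X-oracle on D; fail if z is not in D
3  let B_j be the cell of D containing z at depth j·2^l
4  j ← Search(0, 2^(J-l) - 1,  j ↦ Rare(A, A ∪ B_j, 2^-7))
5  B' ← B_j;  B ← B_(j+1)
6  fail unless Rare(A, A ∪ B', 2^-11) and not Rare(A, A ∪ B, 2^-3)
7  draw y from the Y-oracle and y' from the X-oracle, both on A ∪ B
8  succeed iff y ∈ B and y' ∈ A

Algorithm 2: Tie(t, u)                 [estimates f(D_u)/f(C_t)]
1  r ← 1
2  repeat R times:
3     if t ≥ u, return ⊥
4     a ← Link(C_t, D_u);  if a ≠ ⊥, return r·a
5     (t, a) ← Step(t), returning ⊥ if Step does;  r ← r·a
6  return ⊥

Algorithm 3: Ratio(x)                  [estimates f(x)]
1  draw π;  t ← 0;  r ← 1
2  repeat L times:
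3     u ← Search(t, n,  u ↦ not Rare(D_u, C_t ∪ D_u, 1/8))
4     a ← Tie(t, u)
5     if a ≠ ⊥:
6        v ← Search(t, u,  v ↦ [Tie(v, u) ≠ ⊥])
7        if v > t:  r ← r·a / (value Tie(v, u) gave in line 6);  t ← v
8     repeat R+1 times:
9        (t, a) ← Step(t), returning ⊥ if Step does;  r ← r·a
10       if t = n, return r
11 return ⊥
```

**Relay:** Draw $O(\zeta^{-2}\log(2/\delta))$ samples $x\sim P$. Give each the score $\min\{1,\mathrm{Ratio}(x)\}$, or $0$ if Ratio returns $\bot$. Output one minus the mean score.

### 3.2 Correctness of Relay

**Lemma 3.2.** *Suppose the two oracles are $\kappa$-accurate for $P$ and $Q$.*

*(i) (Completeness) If $\kappa\le1/2$ and $P$ is $(b,\gamma)$-bounded, then*
$$\sum_x\min\{P(x),Q(x)\}\Pr[\mathrm{Ratio}(x)=\bot]\le9\gamma.$$

*(ii) (Soundness) If $\kappa\le\xi$, then for every $x$ the following holds with probability at least $1-\gamma$. Either Ratio returns $\bot$, or $P(x),Q(x)>0$ and it returns a value within a factor $e^{\pm\gamma}$ of $f(x)$.*

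**Theorem 3.3.** *Let two Horn samplers have output distributions $P$ and $Q$, where $P$ is $(b,\zeta/100)$-bounded and $b$ is given. Suppose both are $\kappa$-consistent with $\kappa\le\xi=\Theta(\zeta/\log^5(n/\zeta))$. With probability at least $1-\delta$, Relay estimates $d_{TV}(P,Q)$ to within $\zeta$. It makes*
$$\min\{n,1/b\}\cdot\mathrm{poly}(\log n,1/\zeta)\cdot\log(2/\delta)$$
*queries, each with $O(n^2)$ clauses, and runs in time $\mathrm{poly}(n,1/\zeta,\log(2/\delta))$.*

**Corollary 3.4.** *Let $0<\varepsilon<1/3$, $\varepsilon<\eta\le2$ and $\zeta=(\eta-\varepsilon)/4$. Suppose the ideal distribution on $\varphi$ is $(b,\zeta/100)$-bounded. Given the ideal sampler, there is a tester with the complexity of Theorem 3.3 that, with probability at least $1-\delta$,*

*(i) accepts $\mathcal G$ if it is $\varepsilon$-close, whether or not it is consistent;*

*(ii) rejects $\mathcal G$ if it is $\eta$-far and $\xi$-consistent.*

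## 4 LOWER BOUNDS

Both bounds apply to adaptive algorithms that know $P$ and may make queries of any size in the model of Definition 2.1. The required success probability is $2/3$.

**Theorem 4.1.** *There is a constant $\zeta_0>0$ with the following property. For $b\le1/3$, let $m=\min\{n,\lfloor1/b\rfloor-1\}$. There is a $(b,0)$-bounded $P$, uniform on the solutions of a Horn formula, such that estimating its distance from a $0$-consistent sampler to within $\zeta_0$ requires $\Omega(m/\log m)$ queries.*

So tilt does not control the cost of distance estimation, which can be nearly linear in $n$ at tilt $1$.

**Theorem 4.2.** *There is a constant $\Gamma$ with the following property. For $\kappa\in(0,1]$ and $n\ge2^{\Gamma/\kappa^4}$, there is a $P$ with Horn support and tilt $2^{O(n)}$ such that distinguishing its ideal sampler from $\kappa$-consistent samplers at total variation distance at least $0.9$ requires $\exp(n2^{-\Gamma/\kappa^4})$ queries.*

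For constant $\kappa$, this is $2^{\Omega(n)}$, and hence $\mathsf{tilt}^{\Omega(1)}$. For $\kappa=(2\Gamma/\log_2n)^{1/4}$, it is $e^{\sqrt n}$.

**Conclusion:** At small constant accuracy, estimating the distance between consistent Horn samplers costs $\min\{n,1/b\}$ queries in the worst case, up to $\mathrm{polylog}(n)$ factors. The largest inconsistency that permits polynomially many queries for all targets is $(\log n)^{-\Theta(1)}$.

**Limitations:** Our polylogarithmic factors are large, and we have not implemented Relay. We assume consistency on larger sets than Flash does. Theorem 4.1 concerns distance estimation and does not show that Corollary 3.4 is optimal. The formula in Theorem 4.2 may be exponentially long. Neither lower bound covers testers that change the weight function.

## A PROOFS FOR THE SUBROUTINES

Call a run *clean* if no call to Freq, and no call to Rare outside Trial, violates its guarantee. There are $\mathrm{poly}(\lambda)$ such calls in Ratio. So for every $(x,\pi)$, the run is clean with probability at least $1-\gamma$. Call a set *positive* if it has positive mass under both $P$ and $Q$.

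*Proof of Lemma 3.1.* A subcube is defined by unit clauses. A cell $B$ of $D_u$, including $D_u$ itself, also needs at most one constraint $|z|\le l$. The sequential counter (Sinz, 2005) expresses this by the Horn clauses
$$z_i\to s_{i,1},\qquad s_{i-1,j}\to s_{i,j},\qquad z_i\wedge s_{i-1,j-1}\to s_{i,j},\qquad \neg s_{n,l+1}.$$

Let $T$ and $Z$ be the coordinates that $C_t$ fixes to $1$ and $0$. Since $t\le u$, every member of $B$ contains $T$. Take a fresh variable $g$ and the clauses $z_i$ for $i\in T$, $z_i\to g$ for $i\in Z$, and $\neg g\vee\chi$ for each clause $\chi$ defining $B$. All are Horn.

Members of $C_t$ satisfy them with $g=0$. Any other $z\supseteq T$ forces $g=1$, and then extends to a solution exactly when $z\in B$. ∎

**Lemma A.1.** *Let $\kappa\le\xi$, and suppose $A$ or $D$ is positive. If Link$(A,D)$ returns a number in a clean run, then both are positive and the number is within a factor $e^{\pm10\xi}$ of $f(D)/f(A)$.*

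*Proof.* If $A$ is positive and $Y(D)=0$, the event $y\in B$ is impossible. If $D$ is positive and $X(A)=0$, then $X(B)>0$ and the event $y'\in A$ is impossible. Either way, one of the two trials never succeeds and Link returns $\bot$. So assume both sets are positive.

For a cell $B$, put $\sigma(B)=P(A)/P(A\cup B)$. This is nondecreasing as the cell shrinks. Fix $l$, and index cells by their depth and prefix. A cell $B$ determines the preceding cell $B'$ in line 5. Let $g_l(B)$ be the probability that this pair passes line 6. It depends neither on $z$ nor on the order of $P,Q$, because Rare always uses the $P$-oracle.

Call $B$ *sharp* if $\sigma(B')<2^{-9}$ and $\sigma(B)>2^{-5}$. If $B$ is not sharp, then $g_l(B)\le\beta$. If $B$ is sharp and $z\in B$, monotonicity shows that the search selects $B$ unless one of its at most $J$ tests errs. Hence, for every $z\in B$,
$$\big|\Pr[B\text{ is selected and passes}\mid z,l]-g_l(B)\big|\le J\beta.\tag{1}$$

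Each $z$ lies in at most $2n$ candidate cells. Up to an additive error $2nJ\beta$ and a factor $e^{\pm3\kappa}$, the success probability of Trial$(A,D,X,Y)$ is therefore
$$\frac1{J+1}\sum_{l,B}g_l(B)\,\frac{X(B)}{X(D)}\cdot\frac{Y(B)}{Y(A\cup B)}\cdot\frac{X(A)}{X(A\cup B)}=\frac{X(A)}{X(D)}\cdot\Sigma,$$
where $\Sigma$ is symmetric in $X$ and $Y$. The quotient of the two expressions is exactly $f(D)/f(A)$.

Since Freq returned numbers, both success probabilities are at least $p_0/4$. By the choice of $\beta$, each additive error contributes a factor at most $e^{\pm\xi}$. Each call to Freq contributes another such factor. The total logarithmic error is at most $6\kappa+4\xi\le10\xi$. ∎

## B CORRECTNESS OF Relay

### B.1 Completeness Property

Let $W=\min\{P,Q\}$ pointwise and $M=P+Q$, both viewed as measures. Give the pair $(x,\pi)$ weight $W(x)/n!$. Call the pair *typical* if the following hold for all indices.

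- **(T1)** $c_{t+1}\ge bc_t$.
- **(T2)** $d_{t+1}\ge\gamma d_t/(2n^2)$, and $W(x)\ge\gamma2^{-n}$.
- **(T3)** $M(C_t)\le KW(C_t)$ and $M(D_t)\le KW(D_t)$.
- **(T4)** $W\{z\in D_u:W(z)\le\sqrt{d_uP(x)}\}\ge W(D_u)/K$.
- **(T5)** The set $\{0,\dots,n\}$ splits into $O(\lambda^2)$ intervals such that, whenever $t\le t'$ lie in one interval,
$$\ln(c_t/c_{t'})\le\tfrac12\ln(d_t/c_t)+O(\lambda^2).$$

The constants in (T5) do not depend on the $\Gamma_i$. This property says that the mass gained by forgetting zeros pays for a whole interval of the subcube chain.

**Lemma B.1.** *If $P$ is $(b,\gamma)$-bounded, the pairs violating one of (T1)–(T4) have weight at most $4\gamma$.*

**Lemma B.2.** *For every $P$, when $x\sim P$ and $\pi$ is uniform, (T5) fails with probability at most $4\gamma$.*

**Lemma B.3.** *Consider a clean run on a typical pair with $\kappa\le1/2$. Then Step never returns $\bot$, and*
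$$c_{t^+}\ge bc_t/32,\qquad\text{and either }t^+=n\text{ or }c_{t^+}<c_t/2.\tag{2}$$
*Moreover, put $\mu_u=\max\{c_u,\ 4K^2\sqrt{d_uP(x)}\}$. If $t\le u$, $d_u\ge c_t/32$ and $e^{-\Lambda}c_t\ge\mu_u$, then Tie$(t,u)$ returns a number.*

We first derive completeness from these lemmas.

*Proof of Lemma 3.2(i).* Since $W\le P$, atypical pairs have weight at most $8\gamma$. It suffices to show that a clean run on a typical pair reaches $t=n$ within $L$ rounds.

In line 3, the guarantees of Search and Rare give
$$(u=t\ \text{ or }\ d_u>c_t/32)\qquad\text{and}\qquad(u=n\ \text{ or }\ d_{u+1}<c_t).\tag{3}$$
Consider a round starting at $t$ and ending at $t'<n$. Let $v$ be the index on entering line 8. By (2),
$$c_{t'}\le e^{-\Lambda}c_{v+1}\le e^{-\Lambda}c_t.\tag{4}$$

*Case 1: $t'\le u$.* Then $u>t$, so $d_u>c_t/32$. Either Tie$(v,u)$ returned $\bot$ in line 4, or Tie$(v+1,u)$ did in line 6. In both cases Lemma B.3 gives $e^{-\Lambda}c_{v+1}<\mu_u$. As $c_{t'}\ge c_u$, (4) yields
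$$c_{t'}<4K^2\sqrt{d_uP(x)}.$$
By (3), (T2) and $d_n=P(x)$, we have $d_u\le2n^2c_t/\gamma$.

Put $h(t)=\ln(c_t/P(x))$. It follows that $h(t')\le h(t)/2+O(\lambda)$. Since (4) gives $h(t)\ge\Lambda$, we obtain $h(t')\le\frac34h(t)$. The function $h$ is nonincreasing and at most $\ln(2^n/\gamma)$. So Case 1 occurs $O(\lambda)$ times.

*Case 2: $t'>u$.* By (3), $d_{t'}<c_t$. Only $O(\lambda^2)$ rounds cross between intervals of (T5). Suppose then that $t$ and $t'$ lie in one interval, with last index $t^*$, and put $g(t)=\ln(c_t/c_{t^*})$. By (T5),
$$g(t')\le\tfrac12\ln(d_{t'}/c_{t'})+O(\lambda^2)\le\tfrac12\big(g(t)-g(t')\big)+O(\lambda^2).$$
Thus $g(t')\le g(t)/3+O(\lambda^2)$. By (4), $g(t)\ge\Lambda$, so $g(t')\le g(t)/2$ for large $\Gamma_2$. Since $g\le h$, this happens $O(\lambda)$ times per interval.

There are $O(\lambda^3)$ rounds in total, which is less than $L$ for large $\Gamma_3$. ∎

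*Proof of Lemma B.1.* For either chain, a *history* is the ordered list of its first $t$ constraints. It determines a set $E$, namely $C_t$ or $D_t$. Every assignment has exactly $n$ coordinate values and exactly $n$ tokens. So, given $x$, a history has probability $(n-t)!/n!$ if $x\in E$, and probability zero otherwise. Under any prior on $x$, conditioning on a history is therefore the same as conditioning on $E$.

Property (T1) fails with weight at most $\gamma$ by hypothesis.

For (T2), take $x\sim P$. Given a history, there are at most $2n$ possible next tokens, each with probability at most the ratio $d_{t+1}/d_t$ that it produces. A union bound over tokens and steps gives failure probability at most $\gamma$. Assignments with $W(x)<\gamma2^{-n}$ have weight at most $\gamma$.

For (T3), consider the histories at which $M(E)>KW(E)$ first holds. They are disjoint events of total $M$-weight at most $2$. Their $W$-weight is thus at most $2/K$ for each chain.

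For (T4), let $\Delta$ range over the $O(\lambda)$ powers of two in $[1,\ln(2^n/\gamma)]$. Call a history of the $D$-chain *$\Delta$-concentrated* if
$$W\{z\in E:W(z)<e^{-\Delta}W(E)\}\le W(E)/K.$$
Discard a pair if $W(x)<e^{-\Delta}W(E)$ at its first $\Delta$-concentrated history. First such histories are disjoint, so this discards weight at most $1/K$ for each $\Delta$.

Take a remaining pair satisfying (T2), and let $H=\ln(W(D_u)/W(x))$. If $H\le1$, the point $x$ alone proves (T4). Otherwise choose $\Delta\in[H/2,H)$. Then $W(x)<e^{-\Delta}W(D_{u'})$ for every $u'\le u$, so none of these histories is $\Delta$-concentrated. Hence more than a $1/K$ fraction of $W(D_u)$ lies on points with
$$W(z)<e^{-H/2}W(D_u)=\sqrt{W(D_u)W(x)}\le\sqrt{d_uP(x)}.$$

The weight lost in (T3) and (T4) is $O(\lambda)/K\le\gamma$. ∎

*Proof of Lemma B.2.* Generate $\pi$ by sorting independent exponential clocks $\tau_1,\dots,\tau_n$ of rate $1$. Let $C(s)$ be the subcube agreeing with $x$ on $\{i:\tau_i\le s\}$, and let $C^\circ(s)=\{z\in C(s):|z|=|x|\}$. Write $c(s)$ and $c^\circ(s)$ for their $P$-masses. Also let
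$$F(s)=\{z:|z|=|x|,\ z\supseteq\{i\in x:\tau_i\le s\}\}.$$

Fix $s>0$ and $\alpha\in(0,1)$. Put $\theta=1/(8\ln n)$, $s'=(1+\theta)s$ and $V=\{i:s<\tau_i\le s'\}$. Let $\nu=P(\cdot\mid C^\circ(s))$, and define
$$\rho=\mathbb E_{z\sim\nu}|z\triangle x|,\qquad \rho_V=\mathbb E_{z\sim\nu}|(z\triangle x)\cap V|.$$
We prove four estimates.

(a) Given the clocks and $C(s)$, the law of $x$ is $P(\cdot\mid C(s))$. There are $n+1$ possible sizes. So $c^\circ(s)\ge\alpha c(s)$ except with probability $(n+1)\alpha$.

(b) Condition on $x$ and the clocks of its ones. A point $z\in F(s)$ lies in $C^\circ(s)$ with probability $e^{-s|z\setminus x|}$. By Markov's inequality, except with probability $\alpha$,
$$\sum_{z\in C^\circ(s)}P(z)e^{s|z\setminus x|}\le P(F(s))/\alpha.$$
Here $|z\triangle x|=2|z\setminus x|$, so Jensen's inequality gives
$$s\rho\le2\ln\frac{P(F(s))}{\alpha c^\circ(s)}.$$

(c) Condition on $x$ and on which clocks have rung by time $s$. Each other coordinate enters $V$ independently with probability at most $\theta s$. Put $p_i=\nu(z_i\ne x_i)$. Then
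$$\mathbb E e^{\rho_V}\le\prod_i\big(1+\theta s(e^{p_i}-1)\big)\le e^{2\theta s\rho}.$$
So $\rho_V\le2\theta s\rho+\ln(1/\alpha)$ except with probability $\alpha$.

(d) Condition on all clocks, the revealed values and $|x|$. Then $x\sim\nu$, and the $\nu$-probability of its pattern on $V$ is $c^\circ(s')/c^\circ(s)$. Summing over patterns gives
$$\mathbb E_x\left[\frac{c^\circ(s)}{c^\circ(s')}\,\mathbb E_{z\sim\nu}n^{-|(z\triangle x)\cap V|}\right]\le(1+1/n)^{|V|}\le e.$$
By the inequalities of Markov and Jensen, except with probability $\alpha$,
$$\ln\frac{c^\circ(s)}{c^\circ(s')}\le\rho_V\ln n+\ln(e/\alpha).$$

Combine these using $4\theta\ln n=1/2$ and $c(s')\ge c^\circ(s')$. Except with probability $(n+4)\alpha$,
$$\ln\frac{c(s)}{c(s')}\le\frac12\ln\frac{P(F(s))}{c(s)}+O\big(\ln n\cdot\ln(e/\alpha)\big).\tag{5}$$

Let $h=\gamma/n^2$ and $s_{\max}=\ln(n/\gamma)$. Choose $\alpha$ with $\ln(1/\alpha)=O(\lambda)$ so that, except with probability $\gamma$, (5) holds at every multiple of $h$ in $(0,s_{\max}+h]$. Except with further probability $3\gamma$, all clocks lie in $(h,s_{\max}]$ and differ pairwise by more than $h$.

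Let $\tau_{(t)}$ be the $t$-th smallest clock. Put $0$ in its own interval, and group the indices $t\ge1$ by $\lfloor\log_{1+\theta}(\tau_{(t)}/h)\rfloor$. This gives $O(\lambda^2)$ intervals.

For $1\le t\le t'$ in one interval, let $s$ be the first multiple of $h$ that is at least $\tau_{(t)}$. Then $C(s)=C_t$, $F(s)\subseteq D_t$ and $C(s')\subseteq C_{t'}$. So (5) gives (T5). ∎

*Proof of Lemma B.3.* The guarantees of Search and Rare, together with (T1), give (2). By (T3),
$$Q(C_{t^+}\mid C_t)\ge\frac{W(C_{t^+})}{M(C_t)}\ge\frac{c_{t^+}}{K^2c_t}\ge\frac b{32K^2}.$$
Both experiments in Step thus succeed with probability at least $p_0$, so Step does not return $\bot$.

Now write $D=D_u$ and $\mu=e^{-\Lambda}c_t$, and suppose that Tie returns $\bot$. Call the subcubes that it visits *rungs*. Since $\mu\ge c_u$, every rung of mass above $\mu$ has index below $u$. By (2), there are at most $R$ such rungs. So Link was tried on each of them, and a rung of mass at most $\mu$ was reached. We show that one of these calls must have returned a number.

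For $z\in D$, let $B(j)$ be its cell at depth $j$, for $0\le j\le2^J$. Call $z$ *good* if

1. $W(z)\le\sqrt{d_uP(x)}$;
2. $M(B(j))\le4K^2W(B(j))$ for all $j$;
3. $P(B(j+1))\ge P(B(j))/(4K^2n)$ for all $j$.

The maximal cells violating condition 2 are disjoint and have total $W$-mass at most $M(D)/(4K^2)$. Summing over the $n$ nontrivial depths, the points violating condition 3 have $P$-mass at most $P(D)/(4K^2)$. By (T3), each loss is at most $W(D)/(4K)$. By (T4), good points have $W$-mass at least $W(D)/(2K)$.

Fix a good $z$. Then $P(z)\le4K^2W(z)\le\mu$. Let $j_1$ be the first depth with $P(B(j_1))\le c_t$, and let $j_2$ be the last with $P(B(j_2))>\mu$. Condition 3 and $d_u\ge c_t/32$ give
$$\frac{P(B(j_1))}{P(B(j_2))}\ge\frac{e^\Lambda}{(4K^2n)^2}\ge(2^{18}/b)^{2J}.$$
The last inequality holds for large $\Gamma_2$, since $b\ge\gamma/n$.

The interval $[j_1,j_2]$ is a union of at most $2J$ consecutive dyadic intervals. So one of them, of length $2^l$ say, has end cells $B'\supseteq B$ with
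$$\mu<P(B)\le c_t,\qquad P(B')\ge2^{18}P(B)/b.$$
Let $A$ be the last rung with $P(A)\ge P(B)$. By (2), $P(A)\le32P(B)/b$. In the notation of Lemma A.1, $\sigma(B)\ge1/2$ and $\sigma(B')\le2^{-13}$. Thus $g_l(B)\ge1-2\beta$. By (1), given $z$ and $l$, the trial reaches line 7 with this $B$ with probability at least $1/2$.

By (T3) and condition 2,
$$M(A\cup B)\le5K^2P(A),\qquad W(A)\ge P(A)/K,\qquad W(B)\ge P(B)/(4K^2).$$
For either order $(X,Y)$ of $P$ and $Q$, it follows that
$$Y(B\mid A\cup B)\ge\frac b{640K^4},\qquad X(A\mid A\cup B)\ge\frac1{5K^3}.$$

There are at most $R(J+1)$ pairs $(A,l)$. One pair therefore serves a set $Z$ of good points with
$$X(Z\mid D)\ge\frac{W(Z)}{M(D)}\ge\frac1{2K^2R(J+1)}$$
for both choices of $X$. The scale $l$ is chosen with probability $1/(J+1)$, and oracle errors cost a factor at most $8$. Both trials for this $A$ thus succeed with probability $\Omega(b/(K^9RJ^2))\ge p_0$. In a clean run Link then returns a number, a contradiction. ∎

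### B.2 Soundness Property

*Proof of Lemma 3.2(ii).* Consider a clean run. If $C_t$ is positive and Step returns a number, then $C_{t^+}$ is positive and the logarithmic error is at most $2\kappa+2\xi\le10\xi$.

Suppose Tie$(t,u)$ returns a number and $C_t$ or $D_u$ is positive. If $C_t$ is positive, so are all visited subcubes, and Lemma A.1 shows that $D_u$ is positive. If $D_u$ is positive, Lemma A.1 shows that the last visited subcube is positive, and hence so are the earlier ones. In either case, the output is a telescoping product of at most $R$ valid estimates of total value $f(D_u)/f(C_t)$.

The set $C_0$ is positive and $f(C_0)=1$. By induction, the current $C_t$ in Ratio is positive and $r$ estimates $f(C_t)$. Each round multiplies or divides $r$ by at most $3(R+1)$ estimates, each with logarithmic error at most $10\xi$. The total error is at most $30L(R+1)\xi=\gamma$. ∎

### B.3 Distance Estimation, Testing and Sample Complexity

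*Proof of Theorem 3.3.* We have $P(x)\min\{1,f(x)\}=W(x)$. Put $w=\sum_xW(x)=1-d_{TV}(P,Q)$. By Lemma 3.2, the expected score lies between $e^{-\gamma}(w-10\gamma)$ and $e^\gamma w+\gamma$. It is therefore within $\zeta/2$ of $w$, and Hoeffding's inequality gives the stated accuracy.

Ratio has at most $L$ rounds, each with $O(\lambda)$ calls to Tie. Each Tie makes $O(R)$ calls to Freq. Each of these runs $O(\lambda/(p_0\xi^2))$ experiments of $O(\lambda^2)$ queries. These calls dominate the cost. In total, Relay makes $O(b^{-1}\lambda^{32}\zeta^{-13}\log(2/\delta))$ queries, where $1/b\le100n/\zeta$. Lemma 3.1 gives the formula size and the running time. ∎

*Proof of Corollary 3.4.* Let $P$ and $Q$ be the ideal and actual distributions on $\varphi$. Put $q(x)=\Pr[\mathrm{Ratio}(x)>1]$, where $\bot$ does not count as exceeding $1$. With probability at least $1-\delta$, estimate each of
$$e_\bot=\Pr_{x\sim Q}[\mathrm{Ratio}(x)=\bot],\qquad a=\sum_x(Q(x)-P(x))q(x)$$
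to within $\gamma$. Accept if the estimates are at most $14\gamma$ and $(\varepsilon+\eta)/4$, respectively.

Suppose $\mathcal G$ is $\varepsilon$-close. Its oracle is then $\frac12$-accurate *for $P$*. Applying Lemma 3.2(i) to the pair $(P,P)$ gives $e_\bot\le(1+\varepsilon)9\gamma\le12\gamma$. Also $a\le d_{TV}(P,Q)\le\varepsilon/2$, whatever the function $q$ is. So the tester accepts.

Suppose $\mathcal G$ is $\eta$-far and $\xi$-consistent. If $e_\bot>15\gamma$, the tester rejects. Otherwise apply Lemma 3.2(ii):

- Where $Q(x)>e^\gamma P(x)$, we have $q(x)\ge1-\gamma-\Pr[\mathrm{Ratio}(x)=\bot]$.
- Where $Q(x)<e^{-\gamma}P(x)$, we have $q(x)\le\gamma$.
- The remaining points have total $|Q-P|$ at most $2\gamma$.

Hence $a\ge\eta/2-e_\bot-4\gamma\ge\eta/2-19\gamma$. Its estimate exceeds $(\varepsilon+\eta)/4$, and the tester rejects. ∎

## C PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 4.1.* Let $U$ be uniform on $[m]$. Valiant and Valiant (2011) prove that, for some constant $\zeta_1>0$, estimating $d_{TV}(U,q)$ to within $\zeta_1$ requires $\Omega(m/\log m)$ independent samples from an unknown distribution $q$ on $[m]$.

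Identify $i$ with $\{i\}$, and let $P$ be uniform on the Horn set $\{\emptyset,\{1\},\dots,\{m\}\}$. Its nonzero conditional marginals are at least $1/(m+1)\ge b$. Put $\tau=\zeta_1/8$ and
$$Q=\tau\,\mathbf 1_{\emptyset}+\tau U+(1-2\tau)q.$$
For large $m$,
$$|d_{TV}(P,Q)-d_{TV}(U,q)|\le2\tau+\frac1{m+1}\le\zeta_1/2.$$

A Horn set that omits $\emptyset$ contains at most one singleton, so its answer does not depend on $q$. A Horn set containing $\emptyset$ has $Q$-mass at least $\tau$. Rejection sampling answers it using at most $1/\tau$ samples from $q$ in expectation.

So an estimator with accuracy $\zeta_0=\zeta_1/2$ gives an estimator of $d_{TV}(U,q)$ with constant overhead. Amplifying its success probability and truncating by Markov's inequality completes the reduction. ∎

*Proof of Theorem 4.2.* We build a distribution with many levels, of which any Horn query can expose only one. The allowed inconsistency then hides that level.

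**The target.** Let $a=\kappa/4$ and $\ell=1+\lceil200/a^2\rceil$. Let $w$ be the least power of two that is at least $(600\cdot5^\ell)^2$. Put
$$r=\left\lfloor\frac n{200\cdot5^\ell w^\ell}\right\rfloor,\qquad k_j=5^jr,\qquad m=200k_\ell.$$
For large $\Gamma$, we have $r\ge2$ and $r\ln2\ge n2^{-\Gamma/\kappa^4}$.

For $1\le j\le\ell$, we have $\binom m{2k_j}\le w^{k_j}$. By the Gilbert–Varshamov argument, there is a linear code of dimension $k_j$ in $\mathbb F_w^m$ whose distinct words agree in fewer than $2k_j$ positions. Indeed, a random generator matrix fails with probability less than $w^{k_j}\binom m{2k_j}w^{-2k_j}\le1$.

Use one variable for each element of $[m]\times\mathbb F_w^\ell$, and fix the remaining variables to $0$. To sample from $P$, choose independent uniform codewords $y_1,\dots,y_\ell$, a uniform size in $\{0,\dots,m\}$, and a uniform set $I\subseteq[m]$ of that size. Output
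$$z=\{(i,y_1(i),\dots,y_\ell(i)):i\in I\}.$$
The support is closed under subsets, so it is Horn. Each nonzero probability is at least $w^{-\ell m}2^{-m}/(m+1)=2^{-O(n)}$. If $|z|\ge2k_j$, then $z$ determines $y_j$, which we denote by $y_j(z)$.

**Horn queries.** If $P(H)>0$, the part of $H$ in the support has a least element $o$. Put $t=|o|$, and let $i(H)$ be the number of levels $j$ with $2k_j\le t$. For $j\le i(H)$, the word $y_j(z)$ is constant on that part of $H$. We claim that for $j\ge i(H)+2$ and every word $y$,
$$P\big(|z|\ge2k_j,\ y_j(z)=y\mid H\big)\le w^{-r}.\tag{6}$$

Write $i=i(H)$, so that $t<2k_{i+1}$. Let $p$ be the probability that the random codewords agree with $o$. Then
$$P(H)\ge P(o)=\frac p{(m+1)\binom mt}\ge\frac{p\,w^{-k_{i+1}}}{m+1}.$$
Given this agreement, $y_j$ is uniform on a coset of dimension at least $k_j-t$. The left side of (6) is therefore at most
$$(m+1)w^{k_{i+1}+t-k_j}\le(m+1)w^{-2k_{i+1}}\le w^{-r}.$$

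**The sampler.** Choose independent uniform signs $\sigma_j(y)$ for every level $j\ge2$ and every word $y$. Define
$$g_H(z)=\prod_{j\ge i(H)+2,\ 2k_j\le|z|}\big(1+a\,\sigma_j(y_j(z))\big).$$
Answer the query $H$ with $z\in H$ chosen proportionally to $P(z)g_H(z)$. On null sets, behave as the ideal sampler does.

Let $g$ be this function for the whole cube, where $i(H)=0$. The sampler's output distribution is $Q\propto Pg$. On $H$, the ratio $g/g_H$ is a constant times a factor in $[1-a,1+a]$. Since $(1+a)/(1-a)\le e^\kappa$, the sampler is $\kappa$-consistent.

**Farness.** The normalizer $Z=\mathbb E_Pg$ has mean $1$. By (6), two independent samples share a sign with probability at most $\ell w^{-r}$. So $\mathrm{Var}\,Z\le2^\ell\ell w^{-r}$, and $Z\ge1/2$ with probability at least $0.99$.

If $|z|\ge2k_\ell$, then $\mathbb E_\sigma\sqrt{g(z)}\le(1-a^2/8)^{\ell-1}\le e^{-25}$. The other points have $P$-mass below $0.01$. Use $\min\{P,Q\}\le\sqrt{PQ}$ and Markov's inequality. With probability at least $0.98$ over the signs,
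$$\sum_z\min\{P(z),Q(z)\}\le0.01+100\sqrt2\,e^{-25}<0.1.$$

**Indistinguishability.** Implement each query by repeatedly proposing $z\sim P(\cdot\mid H)$ and accepting it with probability $2^{-\ell}g_H(z)$. Reveal signs only when they are needed.

Compare this with the process that uses fresh signs for every proposal. There, each proposal is accepted with probability $2^{-\ell}$ regardless of $z$, so the answers are exactly ideal. The two processes can be coupled until some sign is needed twice.

Suppose the tester makes at most $2^r$ queries. With probability at least $0.99$, the fresh process makes at most $100\cdot2^{r+\ell}$ proposals. By (6), even with adaptive queries, the probability that these reuse a sign is at most
$$\ell w^{-r}(100\cdot2^{r+\ell})^2<0.01.$$
The tester's acceptance probabilities in the two processes thus differ by at most $0.02$. A correct tester accepts the ideal sampler with probability at least $2/3$, and the random sampler with probability at most $1/3+0.02$. This is a contradiction, so more than $2^r$ queries are needed. ∎
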